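# Optimal Online Delay Budget Re-assignment on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A delay budget lets a block be implemented independently of the rest of a design, until the block overruns it. Budgets must then be re-assigned, and every affected block has to be revisited. We determine how often this must happen.

Consider a fixed acyclic timing graph with $N$ pins and timing constraint $T\ge2$. Its pin-to-pin delays are positive integers, which an adversary increases over time. We give a deterministic polynomial-time scheme that maintains integer pin-to-pin budgets meeting $T$ for as long as the actual delays meet $T$. A block with $d$ pins is re-assigned $O(d\log(NT))$ times, and there are $O(N\log T)$ re-assignments in all. The total is optimal in the worst case up to a constant factor, even among randomized schemes. So is the bound per block when $N$ is polynomial in $T$. In contrast, keeping the total budget maximum can cost $T-2$ re-assignments of every block.

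We also treat fluctuating delays and blocks with convex trade-offs. For $n$ blocks with one increasing integer delay each, we obtain $O(\log(nT))$ re-assignments per block under any closed, convex, downward closed constraint in $[0,T]^n$.

## 1 Introduction

Large designs are implemented block by block. Each block receives limits on its delays, chosen so that the design meets its timing constraint whenever all blocks respect their limits. The limits come from early estimates, and actual delays grow as logic and wiring are filled in. When a block overruns, slack has to be taken from other blocks, which may overrun in turn.

Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh [1] showed how to find an integer assignment of maximum total budget on a directed acyclic graph. The first application they list is this closure loop, where they expect generous budgets to speed up convergence. Total budget is, however, only a proxy for convergence. We study the number of re-assignments itself. Earlier work bears on this question from several directions:

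- **Delay budgeting.** The zero-slack algorithm [2], the integer method of [1] and the network flow formulation of [3] optimize a single assignment. Iterative, incremental and hierarchical methods appear in [4, 5, 6]. We know of no logarithmic worst-case bound on the number of re-assignments in a general graph.

- **Distributed monitoring.** On a single path, the task is to detect when a sum of $n$ increasing counters passes $T$. This takes $O(n\log T)$ messages [7], but a graph can have exponentially many overlapping paths. Local conditions for general functions are given in [8], without a comparable worst-case bound. Competitive re-allocation of one resource, with extra capacity allowed, is studied in [9].

- **Cutting planes.** The method of inscribed ellipsoids [10], applied to all pin times at once, needs $O(N\log T)$ cuts, but each cut may change every block. Dong et al. [11] minimize a sum of fixed convex functions with a number of subgradient calls nearly linear in their total dimension. This is the closest earlier result in method. It needs only point queries, but it bounds only the total number of calls, and it relies on accepted points remaining feasible. When delays grow, they do not.

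Our main result, Theorem 3, concerns positive integer pin-to-pin delays that never decrease, on a fixed graph with $N$ pins. Valid integer limits can be maintained with at most

$$151\,d\ln(3NT)\ \text{ re-assignments of each block with } d \text{ pins, and }\ 151\,N\ln(3T)\ \text{ in all.}$$

The timing constraint is never relaxed. The bound for a block is linear in $d$, although the block may have order $d^2$ pin-to-pin delays. Theorem 1 matches the total up to a constant factor.

The scheme derives the limits of each block from an ellipsoid of pin times, chosen by trading its volume against prices on the pins. Inscribed ellipsoids and their optimality conditions come from [10, 15]. Charging movement in local norms to a potential is used in [11, 12]. Raising prices on violated constraints and balancing load by exponential weights are standard online techniques [13, 14]. Our contribution is a potential in which overruns and price changes both pay for an exponential growth in the weight of the affected block.

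Section 2 defines the problem and proves the lower bounds. Section 3 analyzes re-assignment for general convex sets, and Section 4 derives the integer scheme. Section 5 gives extensions, Section 6 gives applications, and Section 7 concludes.

## 2 Formulation of Delay Re-budgeting Problem

**Timing graph:** A directed acyclic graph on $N$ pins is partitioned into $n$ blocks, and block $i$ has $d_i$ pins. Every edge is an *arc* or a *wire*. An arc $e$ joins two pins of one block and has a positive integer delay $D_e$, which represents the longest connection through the interior of the block. A wire has delay zero. A graph with delays on its nodes, as in [1], is the case of two pins and one arc per block.

**Valid limits:** Fix an integer $T\ge2$. A vector indexed by the arcs *meets $T$* if its sum along every directed path is at most $T$. An integer vector $B$ of limits is *valid* if $D\le B$ and $B$ meets $T$. The delay budget of arc $e$ is $B_e-D_e$.

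**Delay re-budgeting:** A scheme knows the graph, $T$, and initial delays that meet $T$. In each step an adversary, who sees the current limits, increases some delays. A block that has an arc with $D_e>B_e$ reports one such arc and its delay. The scheme may issue new limits to any blocks, which may cause further reports. The step ends when the limits are valid. The scheme may stop only by exhibiting a path whose actual delay exceeds $T$.

**Re-assignment:** Every issue of limits to a block, after the first, counts as one re-assignment of that block. Limits that are replaced within the same step also count.

**Lemma 1** *On some graph with three blocks, every scheme that keeps the total budget maximum can be forced to re-assign each block $T-2$ times.*

**Proof:** Let single-arc blocks $u_1,u_2$ both feed a single-arc block $v$, with all delays initially 1. The unique maximum gives $v$ the limit $D_v$ and gives $u_1,u_2$ the limit $T-D_v$. Increase $D_v$ by one, $T-2$ times. ∎

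**Theorem 1** *For all even $n,d\ge2$ and all $T\ge4$, there is a graph with $n$ blocks of $d$ pins on which every scheme can be forced to make at least $\frac N8(\log_2T-1)$ re-assignments in expectation. This holds for randomized schemes against an adversary that does not see the limits.*

**Proof:** Pair up the blocks. In each pair, form $d/2$ disjoint paths, each consisting of an arc of the first block, a wire, and an arc of the second. This gives $N/4$ paths. Start with all delays 1, and treat the paths one at a time.

While a path has slack $s\ge1$, choose one of its two arcs at random and increase its delay by $\lfloor s/2\rfloor+1\le s$. The two budgets sum to at most $s$, so this forces a re-assignment with probability at least $1/2$. The quantity $s+2$ starts at $T$, ends at 2, and at most halves in each step. Hence each path lasts at least $\log_2T-1$ steps. ∎

## 3 Delay Budget Re-assignment

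This section uses only convexity. Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ the unit ball. An ellipsoid in $\mathbb R^d$ is a set $\mathcal E=z+E\mathbb B$ with $E$ symmetric and positive definite. Write $\operatorname{rad}\mathcal E=(\det E)^{1/d}$ and $\alpha\mathcal E=z+\alpha E\mathbb B$.

**Best ellipsoid:** Let $Q$ be a polytope with nonempty interior, $c>0$ a weight, and $y\in\mathbb R^d$ a price vector. The *value* of an ellipsoid $\mathcal E\subseteq Q$ with center $z$ is

$$c\sqrt{\operatorname{rad}\mathcal E}+y\cdot z .$$

An ellipsoid of maximum value is called *best*.

A maximizer exists by compactness if singular $E$ are allowed. It cannot be singular: mixing in a small fraction $s$ of a ball inside $Q$ would gain at least order $\sqrt s$ and lose at most order $s$. The next lemma shows that an ellipsoid of nearly maximum value is close to the best one in both position and shape.

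**Lemma 2** *Let $\mathcal E$ be best, and put $w=c\sqrt{\operatorname{rad}\mathcal E}$ and $\mu=w/(2d)$. Let $\mathcal E'\subseteq Q$ have value smaller by $\mu r^2$, where $r\ge0$. In affine coordinates in which $\mathcal E=\mathbb B$:*

- *the center of $\mathcal E'$ has norm at most $r^2+2r$;*
- *every semi-axis length $e$ of $\mathcal E'$ satisfies $|\sqrt e-1|\le r$.*

*Consequently $c\sqrt{\operatorname{rad}\mathcal E'}\le(1+r)w$ in the original coordinates, and $\mathcal E'\supseteq\frac12\mathcal E$ if $r\le1/8$.*

**Proof:** In the new coordinates, the value of $z'+E'\mathbb B$ is $w(\det E')^{1/(2d)}+\hat y\cdot z'$ up to an additive constant, for some vector $\hat y$. Containment in $Q$ is expressed by convex constraints $u_j\cdot z'+|E'u_j|\le\beta_j$, with unit vectors $u_j$. These constraints can be satisfied strictly. The Karush–Kuhn–Tucker conditions at $(0,I)$ therefore give $\lambda_j\ge0$, supported on constraints with $\beta_j=1$, such that

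$$\sum_j\lambda_ju_ju_j^{\mathsf T}=I,\qquad \sum_j\lambda_ju_j=\hat y/\mu. \tag{1}$$

All sums below run over these constraints. Taking traces gives $\sum_j\lambda_j=d$.

Write $\mathcal E'=z'+E'\mathbb B$, and let $e_1,\dots,e_d$ be the eigenvalues of $E'$. Define

$$\sigma_j=1-u_j\cdot z'-|E'u_j|\ge0,\qquad S=\sum_j\lambda_j\sigma_j,\qquad \Delta=\Big(\sum_k(\sqrt{e_k}-1)^2\Big)^{1/2}.$$

By (1), $\sum_j\lambda_j|E'u_j|\ge\sum_j\lambda_ju_j^{\mathsf T}E'u_j=\sum_ke_k$. The arithmetic–geometric mean inequality gives $d(\det E')^{1/(2d)}\le\sum_k\sqrt{e_k}$. Hence

$$\begin{aligned}
r^2&=2d-2d(\det E')^{1/(2d)}-\sum_j\lambda_j\,u_j\cdot z'\\
&\ge 2d-2\sum_k\sqrt{e_k}-d+\sum_ke_k+S=\Delta^2+S .
\end{aligned}\tag{2}$$

This proves the claim about the semi-axes.

For the center, note that $\big|1-|E'u_j|\big|\le|(E'-I)u_j|$. By (1) and the Cauchy–Schwarz inequality,

$$|z'|^2=\sum_j\lambda_j(u_j\cdot z')\big(1-|E'u_j|-\sigma_j\big)\le|z'|\,\big(\|E'-I\|_F+S\big),$$

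where $\|\cdot\|_F$ is the Frobenius norm. Since $e_k-1=(\sqrt{e_k}-1)^2+2(\sqrt{e_k}-1)$, we have $\|E'-I\|_F\le\Delta^2+2\Delta$. Now (2) gives $|z'|\le r^2+2r$.

Finally, $(\det E')^{1/(2d)}\le\max_k\sqrt{e_k}\le1+r$. If $r\le1/8$, then $\mathcal E'$ contains the ball about the origin of radius $(1-r)^2-r^2-2r=1-4r\ge1/2$. ∎

We now describe the re-assignment procedure. Block $i$ has a polytope $Q_i\subseteq\mathbb R^{d_i}$ with nonempty interior, contained in a cube of side $2R$. The blocks are coupled by a nonempty compact convex set $L\subseteq\prod_i\mathbb R^{d_i}$. Put $N=\sum_i d_i$.

**State of a block:** Block $i$ has a price vector $y_i$ and a counter $k_i$, both initially zero. Its weight is

$$c_i=\frac{d_i}{N}\Big(1+\frac1{150d_i}\Big)^{k_i}.$$

It stores a best ellipsoid $\mathcal E_i=z_i+E_i\mathbb B$ for $(Q_i,c_i,y_i)$, with the numbers $w_i,\mu_i$ of Lemma 2. Its *contract* is any compact convex set $Z_i$ satisfying

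$$\tfrac9{20}\mathcal E_i\subseteq Z_i\subseteq\tfrac12\mathcal E_i .$$

The stored data are not recomputed when $y_i$ changes. Instead, a *meter* $t_i$, initially zero, records the movement of $y_i$.

**Refresh:** To refresh block $i$, increase $k_i$ by one, recompute its stored data and contract, and reset $t_i$ to zero.

There are two kinds of move.

**Cut:** Take a closed halfspace that does not contain $Z_i$ and whose intersection with $Q_i$ has nonempty interior. Replace $Q_i$ by this intersection and refresh block $i$.

**Price move:** Take a vector $g=(g_1,\dots,g_n)$ with

$$\sum_i\max_{q\in Z_i}g_i\cdot q<\min_{p\in L}g\cdot p. \tag{3}$$

For every $i$, add $sg_i$ to $y_i$ and $s|E_ig_i|$ to $t_i$. Here $s\ge0$ is chosen so that afterwards $t_i\le\mu_i/4$ for all blocks and $t_i\ge\mu_i/5$ for at least one. Then refresh a nonempty set of blocks, each with $t_i\ge\mu_i/5$.

Inequality (3) implies $g\ne0$, so a suitable $s$ exists. Every move refreshes at least one block. The freedom in choosing $Z_i$ and $s$ will allow approximate computation.

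Define

$$\varphi_i=w_i+y_i\cdot z_i+\tfrac9{20}t_i,\qquad \Phi=\sum_i\varphi_i-\min_{p\in L}y\cdot p .$$

**Lemma 3** *Let $\mathcal E'$, with center $z'$, lie in the polytope for which $\mathcal E_i$ was computed. Then*

$$c_i\sqrt{\operatorname{rad}\mathcal E'}+y_i\cdot z'\le\varphi_i. \tag{4}$$

*If $t_i\ge\mu_i/5$ or $\mathcal E'\not\supseteq Z_i$, then (4) remains true with $c_i$ multiplied by $1+1/(150d_i)$.*

**Proof:** Drop the index $i$. Let $y^\circ$ be the price for which $\mathcal E$ was computed, and define $r$ as in Lemma 2 for that price. Put $\tau=t/\mu\in[0,1/4]$.

The triangle inequality gives $|E(y-y^\circ)|\le t$. Lemma 2 then gives $(y-y^\circ)\cdot(z'-z)\le t(r^2+2r)$. Thus the left side of (4) minus the right side is at most $\mu\psi(\tau)$, where

$$\psi(\tau)=-r^2+\tau\big(r^2+2r-\tfrac9{20}\big).$$

Increasing the weight adds at most $(1+r)w/(150d)=\mu(1+r)/75$. Put $\chi(\tau)=\psi(\tau)+(1+r)/75$. Both $\psi$ and $\chi$ are affine in $\tau$, and

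$$\chi(\tfrac15)=-\tfrac45r^2+\tfrac{31}{75}r-\tfrac{23}{300},\qquad
\chi(\tfrac14)=-\tfrac34r^2+\tfrac{77}{150}r-\tfrac{119}{1200}.$$

Both quadratics have negative discriminant, so $\chi\le0$ on $[1/5,1/4]$. This settles the case $t\ge\mu/5$. It also gives $\psi(1/4)\le0$, which together with $\psi(0)\le0$ proves (4).

If $\mathcal E'\not\supseteq Z$, then $r>1/8$ by Lemma 2. In that case $\chi(0)=-r^2+(1+r)/75\le0$, so $\chi\le0$ on all of $[0,1/4]$. ∎

**Lemma 4** *The potential $\Phi$ never increases.*

**Proof:** A refresh replaces $\varphi_i$ by the value of the new ellipsoid under the increased weight. After a cut, the new ellipsoid does not contain the old contract. In a price move, $t_i\ge\mu_i/5$. In both cases Lemma 3 shows that $\varphi_i$ does not increase.

The change of prices increases $\sum_i\varphi_i$ by

$$s\sum_i\big(g_i\cdot z_i+\tfrac9{20}|E_ig_i|\big)\le s\sum_i\max_{q\in Z_i}g_i\cdot q .$$

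It increases $\min_{p\in L}y\cdot p$ by at least $s\min_{p\in L}g\cdot p$. By (3), $\Phi$ does not increase. ∎

**Theorem 2** *Suppose that, after a sequence of moves, there is a point $p^*\in L$ such that each $Q_i$ contains the ball of radius $\rho>0$ about $p^*_i$. Then*

$$\sum_i\frac{d_i}N\Big(1+\frac1{150d_i}\Big)^{k_i}\le\sqrt{R/\rho}. \tag{5}$$

*In particular, $k_i\le151\,d_i\ln\big(N\sqrt{R/\rho}\big)$ for every $i$, and $\sum_ik_i\le151\,N\ln\sqrt{R/\rho}$.*

**Proof:** By Hadamard's inequality, an ellipsoid in a cube of side $2R$ has $\operatorname{rad}\mathcal E\le R$. The initial weights sum to 1, so initially $\Phi\le\sqrt R$. By Lemma 4 this bound persists. On the other hand,

$$\Phi=\sqrt\rho\sum_ic_i+\sum_i\big(\varphi_i-c_i\sqrt\rho-y_i\cdot p_i^*\big)+\Big(y\cdot p^*-\min_{p\in L}y\cdot p\Big). \tag{6}$$

Each term of the second sum is nonnegative by (4), applied to the ball about $p_i^*$. The last term is nonnegative because $p^*\in L$. This proves (5).

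Since $\ln(1+1/(150d))\ge1/(151d)$, we obtain

$$\sum_i\frac{d_i}{N}\exp\Big(\frac{k_i}{151d_i}\Big)\le\sqrt{R/\rho}.$$

Keeping one term bounds $k_i$. Jensen's inequality bounds $\sum_i k_i$. ∎

## 4 Integer Solution to Delay Re-budgeting Problem

We apply Section 3 with one coordinate for the time at each pin. Let $x_e$ be the last reported delay of arc $e$, or its initial delay if none has been reported. Define

$$\begin{aligned}
Q_i&=\{q\in[-1,T+2]^{d_i}:\ q_v-q_u\ge x_{uv}\text{ for every arc }uv\text{ of block }i\},\\
L&=\{p\in[0,T+\tfrac12]^N:\ p_v\ge p_u\text{ for every wire }uv\}.
\end{aligned}$$

Thus $R=(T+3)/2$. At the start, and at each of its refreshes, block $i$ is issued the integer limits

$$B_{uv}=\Big\lfloor\min_{q\in Z_i}(q_v-q_u)\Big\rfloor. \tag{7}$$

Since $Z_i\subseteq Q_i$, these limits satisfy $B\ge x$. The extra half unit in $L$ provides the balls required by Theorem 2. It does not relax the timing constraint, because the limits are integers.

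**Lemma 5** *If $x$ meets $T$, the hypothesis of Theorem 2 holds with $\rho=1/(3T)$.*

**Proof:** Let $a_v\in[0,T]$ be the length under $x$ of a longest path ending at $v$. Put $p^*=(1+\frac1{2T})a$, so that $p^*\in L$. Every arc has $x_{uv}\ge1$, and hence $p_v^*-p_u^*\ge x_{uv}+\frac1{2T}$. Moving by distance at most $\rho$ stays inside the cube, and changes this difference by at most $\sqrt2\rho<\frac1{2T}$. ∎

**Lemma 6** *If $D_{uv}>B_{uv}$ for an arc of block $i$, the halfspace $q_v-q_u\ge D_{uv}$ does not contain $Z_i$. If the limits on a path sum to more than $T$, then (3) holds for*

$$g=\sum_{\text{arcs }uv\text{ of the path}}(\mathbf 1_u-\mathbf 1_v),$$

*where $\mathbf 1_u$ is the unit vector of pin $u$.*

**Proof:** In the first case, $D_{uv}\ge B_{uv}+1>\min_{q\in Z_i}(q_v-q_u)$.

In the second case the limits sum to at least $T+1$. By (7), the left side of (3) is at most $-(T+1)$. For $p\in L$, time does not decrease along wires, so $-g\cdot p$ is at most the time difference between the ends of the path. Thus the right side of (3) is at least $-(T+\frac12)$. ∎

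**Re-budgeting scheme:** At the start, and after each change of delays, repeat the following until neither rule applies.

1. If a block reports $D_e>B_e$, set $x_e=D_e$. If $x$ no longer meets $T$, output a violating path and stop. Otherwise make the cut of Lemma 6.
2. If some path has limits summing to more than $T$, make the price move of Lemma 6.

**Lemma 7** *The initialization and every move can be carried out deterministically in time polynomial in $N$ and $\log T$.*

**Proof:** The path tests are longest-path computations. It remains to show that finite precision suffices.

By (5) and Lemma 5, $1/N\le c_i\le3T$. Hence $\mu_i\le(NT)^{O(1)}$. Immediately after $\mathcal E_i$ is computed, apply Lemma 2 to the ball of radius $\rho$ about $p_i^*$. Equation (6) gives $\mu_ir^2\le\sqrt R$, so

$$c_i\sqrt\rho\le(1+r)w_i\le2d_i\big(\mu_i+\sqrt{\mu_i}\,R^{1/4}\big).$$

Thus $\mu_i$ and $\operatorname{rad}\mathcal E_i$ are at least $(NT)^{-O(1)}$. All semi-axes are at most $R\sqrt{d_i}$, and so they are all at least $(NT)^{-O(d_i)}$.

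Finding a best ellipsoid means maximizing a concave function of $(z,E)$ under explicit convex constraints, and $Q_i$ contains a known ball of radius $\rho$. The ellipsoid method [16] finds a feasible rational solution within $10^{-6}\mu_i$ of the optimum, in time polynomial in $N$, $\log T$ and the encoding length of $y_i$.

Lemma 2 applies to this solution with $r\le10^{-3}$. Its copy scaled by $0.475$ is therefore an admissible contract, for which (7) can be evaluated exactly by comparing squares. The solution also lets us estimate $t_i/\mu_i$ within one percent.

In a price move, choose $s$ so that the largest estimate lies in $[0.23,0.24]$, and refresh all blocks whose estimates are at least $0.22$. This is an admissible move. Such an $s$ can be taken with a constant number of significant bits. All estimates are below $0.22$ before the move, so the bounds above make $|\log s|$ polynomial in $N$ and $\log T$. Theorem 2 bounds the number of moves by a polynomial, so the prices keep polynomial encoding length. ∎

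**Theorem 3** *On a fixed timing graph with positive integer arc delays that never decrease, the re-budgeting scheme maintains valid integer limits for as long as the delays meet $T$. At the first step where they do not, it outputs a violating path. Block $i$ is re-assigned at most $151\,d_i\ln(3NT)$ times, and there are at most $151\,N\ln(3T)$ re-assignments in all. The scheme is deterministic, and its total computation is polynomial in $N$ and $\log T$.*

**Proof:** Moves are made only while $x$ meets $T$. By Lemmas 5 and 6, Theorem 2 applies with

$$\sqrt{R/\rho}=\sqrt{3T(T+3)/2}\le3T.$$

Re-assignments are exactly the refreshes, so the two bounds follow. Every move includes a refresh, so every step terminates, and Lemma 7 bounds the computation.

If neither rule applies, then $D\le B$ and $B$ meets $T$. If the scheme stops, its path also violates $T$ under the actual delays, because $x\le D$. ∎

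## 5 Extensions of Delay Re-budgeting Problem

### 5.1 Fluctuating Delays

Suppose now that delays may rise and fall, but always meet $T$. No bound independent of the sequence is possible, so we compare with a planner who knows the future.

**Corollary 1** *Suppose the sequence of delay vectors splits into $\kappa$ consecutive stretches, each admitting one vector of limits that is valid throughout. Without knowing the stretches, valid limits can be maintained with at most $\kappa\,(1+151\,d_i\ln(3NT))$ re-assignments of block $i$.*

**Proof:** Whenever the scheme would stop, collect the current delays and restart it. Monotonicity was used only to interpret the final path, so each run obeys the bound of Theorem 3. When a run stops, the delays observed since its start admit no common valid limits. A stretch boundary therefore lies between that start and the next. Hence there are at most $\kappa$ runs. ∎

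### 5.2 Convex Trade-offs

A block may be able to trade its pin times against area or power. Describe what it can achieve by a closed convex set $K_i\subseteq\mathbb R^{d_i}$, which shrinks as the implementation proceeds. Describe the requirements on the whole design by a compact convex set $L$. A contract $Z_i\subseteq K_i$ is now a range of options that the block promises to keep available.

**Theorem 4** *Let each $K_i$ lie in a known cube of side $2R$. Suppose that at all times there is a point $p\in L$ with $p_i+\rho\mathbb B\subseteq K_i$ for every $i$. Suppose also that a block with $Z_i\not\subseteq K_i$ reports a closed halfspace containing $K_i$ but not $Z_i$. Then one can maintain contracts with*

$$Z_i\subseteq K_i\ \text{ for all } i,\qquad L\cap\prod_iZ_i\ne\emptyset .$$

*Contract $i$ changes at most $151\,d_i\ln(N\sqrt{R/\rho})$ times, and there are at most $151\,N\ln\sqrt{R/\rho}$ changes in all.*

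**Proof:** Start with the cubes as the $Q_i$. Make a cut for each report, so that $K_i\subseteq Q_i$ always holds. If $\prod_iZ_i$ misses $L$, strict separation gives a vector satisfying (3), and we make a price move. Theorem 2 bounds the number of refreshes. ∎

### 5.3 General Convex Constraints

Now give each of $n$ blocks a single nonnegative integer delay $D_v$ that never decreases. Replace the path constraints by a closed convex set $P\subseteq[0,T]^n$. Assume that $P$ is *downward closed*: if $p\in P$ and $0\le p'\le p$, then $p'\in P$. Limits are valid if $D\le B\in P$, and initially $D\in P$.

The half-unit argument of Section 4 is unavailable, since an infeasible integer point may be extremely close to $P$. We therefore use a direct one-dimensional version of the scheme.

Each block has a last reported delay $x_v$, a price $y_v$, and an overrun count $k_v$. Initially $x=D$, $y_v=2$ and $k_v=0$. Put

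$$c_v=(9/8)^{k_v},\qquad h_v=c_v/y_v^2 .$$

Let $b_v=0$ if $h_v<1$. Otherwise let $b_v$ be the largest power of two not exceeding $h_v$. The limit is $B_v=x_v+b_v$, and it is issued whenever it changes. Repeat the following until neither rule applies.

1. If $D_v>B_v$, set $x_v=D_v$. Stop if $x\notin P$. Otherwise increase $k_v$ by one.
2. If $B\notin P$, take an inequality $a\cdot p\le\beta$ with $a\ge0$ that holds on $P$ and fails at $B$. Add $\lambda a$ to $y$, where $\lambda=\min\{y_v/a_v: a_v>0,\ b_v>0\}$.

The inequality in rule 2 exists by separation: since $P$ is downward closed, negative coefficients can be replaced by zero. The minimum is over a nonempty set, because $a\cdot x\le\beta<a\cdot(x+b)$.

**Lemma 8** *Let*

$$\Psi=2\sum_v\frac{c_v}{y_v}+\max_{p\in P}y\cdot(p-x).$$

*Rule 2 does not increase $\Psi$. If rule 1 is applied to $v$ and does not stop, it decreases $\Psi$ by at least $\sqrt{c_v/8}$, where $c_v$ is the weight before the update.*

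**Proof:** In rule 2, the maximum increases by at most $\lambda(\beta-a\cdot x)<\lambda\,a\cdot b$. A block with $b_v>0$ gets a new price $y_v'\le2y_v$. Its term in the sum therefore decreases by

$$\frac{2c_v\lambda a_v}{y_vy_v'}\ge\lambda a_vh_v\ge\lambda a_vb_v .$$

The other terms do not increase, so $\Psi$ does not increase.

In rule 1, $x_v$ grows by some $\delta\ge b_v+1\ge\max(1,h_v/2)$. The maximum decreases by $y_v\delta$. The first term of $\Psi$ increases by $c_v/(4y_v)=y_vh_v/4\le y_v\delta/2$. The net decrease is at least

$$y_v\delta/2\ge(y_v/2)\sqrt{h_v/2}=\sqrt{c_v/8}.\qquad ∎$$

**Theorem 5** *For every closed, convex, downward closed $P\subseteq[0,T]^n$, this scheme maintains valid integer limits until the nondecreasing integer delays first leave $P$, and then stops. Each block is re-assigned at most $34\ln(2nT)$ times, and there are at most $34\,n\ln(2T)$ re-assignments in all. A block whose delay never grows is never re-assigned.*

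**Proof:** Initially $\Psi\le n+2nT\le3nT$, and $\Psi\ge0$ while $x\in P$. Put $\theta=\sqrt{9/8}$. Lemma 8 gives $\sum_v\sum_{j=0}^{k_v-1}\theta^j\le3\sqrt8\,nT$, and hence

$$\sum_v\theta^{k_v}\le n+3\sqrt8\,(\theta-1)nT\le2nT.$$

Since $\ln\theta>1/17$, we get $k_v\le17\ln(2nT)$. Jensen's inequality gives $\sum_vk_v\le17\,n\ln(2T)$.

The value $b_v$ starts at zero and moves along the sequence $0,1,2,4,\dots$. Rule 1 moves it up by at most one place, and rule 2 can only move it down. So block $v$ is re-assigned at most $2k_v$ times.

Rule 2 doubles the price of some block with $b_v>0$, and thereby lowers its $b_v$. Thus every step terminates. It ends either with $D\le B\in P$, or with $x\le D$ and $x\notin P$. In the latter case $D\notin P$. ∎

## 6 Application

Resource-shared and pipelined datapaths are named as future directions in [1]. Theorem 5 bounds the number of re-assignments for both, in the following forms. It also applies outside circuit design.

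- **Resource-shared datapaths.** Fix the binding of operations to $n$ functional units and the order of operations on each unit. All operations on a unit share its delay, so a path may count that delay several times. The path constraints still define a downward closed polytope. Each unit therefore needs only $O(\log(nT))$ re-assignments as delays grow.

- **Pipelined datapaths.** Fix the initiation interval. Each dependence cycle bounds the sum of its delays by that interval times the number of iterations the cycle spans. Together with latency bounds of at most $T$, these constraints again define a downward closed polytope, and the same bound holds.

- **Distributed monitoring.** Let $n$ sites hold increasing counters in $\{0,\dots,T\}$. Let $F$ be continuous, convex and nondecreasing on $[0,T]^n$, and take a sublevel set of $F$ as $P$. A coordinator then detects the exact step at which $F$ passes the threshold, with $O(\log(nT))$ messages per site and $O(n\log T)$ in all. This extends the $O(n\log T)$ bound for sums [7] to all such functions.

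## 7 Conclusion and Future Work

For positive integer delays that only grow, the worst-case cost of keeping pin-to-pin budgets valid is $\Theta(N\log T)$ re-assignments. It can be spread so that each block pays only its number of pins times a logarithm. Maximizing the total budget can be exponentially worse. Our schemes instead favor blocks that have been disturbed often, and charge for slack on paths that have been overcommitted.

The results are theoretical, and the constants have not been optimized. We leave open the best bound for the worst block when $N$ is superpolynomial in $T$. We also do not know whether similar bounds hold when blocks must be given absolute arrival and required times in place of pin-to-pin limits.
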